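# A square-root data threshold for DFA identification under every merging order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much random data red-blue state merging needs, and how much a choice of order can save. For a random target with $n$ states over $k$ letters, and random strings of length at most $m=c\log_k n$ with $c>1$, the threshold is $\sqrt{nk^m}$ strings, up to a factor $n^{o(1)}$. Below it, every order of merging and promotion, even one that knows the target, makes a wrong merge while almost all states remain to be found. Above it, every merging order with canonical promotion identifies a random permutation automaton. RPNI then also recovers almost all of a uniformly random automaton in which no two states have the same successors.

*Keywords:* DFA identification, Grammatical inference, State merging, Random automata

## 1. Introduction

State merging is the standard way to infer a deterministic finite automaton (DFA) from positive and negative strings. A *red-blue* algorithm grows a set of red states inside the prefix tree of the sample. Each state on the border of that set is either merged with a red state or, if the data forbid all such merges, promoted to red. RPNI [1] and Blue-Fringe [2] differ only in the order of these operations.

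The effect of the order has mainly been studied through characteristic samples [3]. De la Higuera, Oncina and Vidal [4] showed that a data-driven order can destroy polynomial characteristic samples. García, López and Vázquez de Parga [5] separated merging from promotion, and proved that these samples survive any merging order if the promotion order is fixed. They concluded that orders designed for the task might give very data-efficient algorithms. Their theorem shows that such orders are safe, but it does not measure what they gain.

The reasons to expect a gain come from experiments with random targets. Trakhtenbrot and Barzdin [6] reconstructed an automaton from all strings up to a given length. Lang [7] observed that a sparse random subset is enough to approximate a random target, and the Abbadingo competition [2] showed that data-driven orders cope with sparser subsets. There are learning theorems for random automata when all prefixes are labelled [8] or when states can be observed [9]. Cheng [10] has recently given a polynomial-time learner that uses one label per string. To our knowledge, the amount of random data needed by the best order has not been determined.

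Here we find its exponent. Suppose that $N$ strings of length at most $m$ are given, and that $1\le N^2/k^m\le n^{1-\varepsilon}$. We prove that no order finds more than $n^{o(1)}N^2/k^m$ states before making a wrong merge, and that RPNI already finds that many, up to a factor $n^{o(1)}$ (Theorem 6). The bound holds for all runs simultaneously, so it covers arbitrary scores, look-ahead and search over orders. Once $N^2/k^m\ge n^{1+\varepsilon}$, the canonical order succeeds (Theorem 7). The threshold can lie far above the size at which the sample determines the target (Proposition 8). For permutation automata, it cannot be lowered even by allowing $o(n)$ promotions that the data do not justify (Corollary 12).

The value of the threshold is suggested by a birthday count of common suffixes. The difficulty is that an order can seek out lucky coincidences, and can close loops that fold long strings onto short ones. We control both effects.

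Several tools are borrowed. Lemma 2 is the argument of [1,5]. Gradual exposure is a standard technique for random graphs and automata [11–13], and the role of states with equal successors was identified in [14]. Section 3.5 uses a spectral theorem of Bordenave and Collins [15] and the deletion method of Rödl and Ruciński, as presented in [17].

## 2. Definitions and notation

The alphabet $\Sigma$ has a fixed number $k\ge2$ of letters, and logarithms are to base $k$. The *canonical order* compares strings by length and then alphabetically.

Let $A=(Q,\Sigma,\delta,q_0,F)$ be a DFA with $n$ states. The first string that reaches a state is its *address*, and the length of that string is its *depth*. A string $y$ *distinguishes* $q$ and $q'$ if exactly one of $\delta(q,y)$, $\delta(q',y)$ is final. States that no string distinguishes are *equivalent*, and so are strings that reach such states. Distinct states $q,q'$ are *twins* if $\delta(q,a)=\delta(q',a)$ for every letter $a$.

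In a *uniform target*, the transitions are independent and uniform in $Q$. In a *permutation target*, the letters act as independent uniform permutations. In both, final states are chosen by independent fair coins. Permutation targets have no twins. The probability that a uniform target has none tends to $1$ if $k\ge3$, and to $e^{-1/2}$ if $k=2$.

Fix $c>1$ and $0\le\alpha\le c$, and put
$$m=c\log n+O(1),\qquad p=n^{(\alpha-c)/2}.$$
The *sample* $D$ contains each string of $\Sigma^{\le m}$ independently with probability $p$, labelled by $A$. Its expected size is $N=\Theta(n^{(c+\alpha)/2})$, and
$$N^2/k^m=\Theta(p^2k^m)=\Theta(n^\alpha).$$
Thus the threshold $\sqrt{nk^m}$ corresponds to $\alpha=1$. An event holds *with high probability* (w.h.p.) if its probability, over target and sample, tends to $1$ as $n\to\infty$.

We will often reveal the transitions of the target one at a time, from given starting states. A *collision* is a newly revealed transition that enters a state already seen. Until $n/2$ transitions have been revealed, the next one enters any specified state with conditional probability at most $2/n$, in both models. Hence, for fixed $j$, an exploration with $n^{o(1)}$ starting states and transitions satisfies
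$$\Pr[\text{at least } j \text{ collisions}]\le n^{-j+o(1)}.\tag{1}$$

Norms are Euclidean or operator norms. Let $M$ be the sum of the $k$ permutation matrices of a permutation target. Bordenave and Collins [15] proved that the norm of a fixed polynomial in these matrices, restricted to $\mathbf 1^\perp$, converges in probability to its norm in the regular representation of the free group. By Haagerup's inequality [16], a sum of $k^t$ distinct reduced words of length $t$ has norm at most $(t+1)k^{t/2}$ in that representation. So, for every fixed $t$, w.h.p.
$$\|M^t|_{\mathbf 1^\perp}\|\le(t+2)k^{t/2}.\tag{2}$$

## 3. Convergence of state-merging algorithms on random data

### 3.1. A framework for all orders

A *core* is a partial deterministic transition graph with an initial state. Its states are called *red*. Given a core $G$, write a string as $x=uz$, where $u$ is the longest prefix that $G$ can read. If $u$ reaches $b$, the *position* of $x$ is $(b,z)$. The core is *consistent* if strings of $D$ with the same position have the same label.

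Positions correspond to the states of the prefix tree machine after deterministic merging, so this is the usual consistency test. Enlarging a core preserves equality of positions. Therefore every subgraph of a consistent core is consistent.

A pair $(q,a)$ is *blue* if some string of $D$ has a position of the form $(q,az)$.

**Algorithm 3.1** Red-blue inference with unrestricted orders.

```
Input:  a labelled sample D
Output: a DFA consistent with D
1: G = the core with one state and no transitions
2: while G has a blue pair do
3:    choose any blue pair (q,a)
4:    if G + (q,a,r) is consistent for some red r then
5:       choose any such r and add (q,a,r)           /* merge */
6:    else add a new red state v and add (q,a,v)     /* promotion */
7: end while
8: give each state the label of the strings of D that reach it
9: complete the automaton in any way and return it
```

A *run* is any sequence of permitted choices. Every instance of the scheme of [5] produces a run.

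The initial state is *named* by the empty string. If $q$ has name $u$, then $(q,a)$ has name $ua$, and so does the state created by promoting it. A run has *canonical promotion* if each promoted pair has the first name among the blue pairs that cannot be merged. This leaves the merging order free, and includes Blue-Fringe as described in [5]. It also includes RPNI, which always handles the first blue pair.

A merge is *wrong* if the two names involved are inequivalent. After a wrong merge, the output cannot accept the target language. Before the first one, every string read into a red state is equivalent to its name. Correct merges are then always permitted, so the red names are pairwise inequivalent.

**Example 1.** Let the target language be $a\{a,b\}^*$, and let $D$ consist of the positive string $aab$ and the negative string $bba$. A loop on $a$ at the initial state gives them the positions $(q_0,b)$ and $(q_0,bba)$. A loop on $b$ gives $(q_0,aab)$ and $(q_0,a)$. Both loops are consistent, so every run begins with a wrong merge. Adding the positive string $abba$ refutes the first loop and permits a promotion.

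We say that $D$ *separates* $u$ and $v$ if, for some $y$, it contains $uy$ and $vy$ with different labels.

**Lemma 2.** *Suppose that at least two states have depth at most $d$, and that $D$ separates any two strings of length at most $d$ that reach different states.*

1. *Without a wrong merge, RPNI builds all states of depth at most $d$ and all transitions leaving states of depth less than $d$.*
2. *If all states have depth less than $d$, every run with canonical promotion ends with the transition graph of $A$.*

**Proof.** Every string of length at most $d$ is a prefix of a sample string. Hence every undefined transition of the core with such a name is blue. By separation, a merge between two such names is permitted exactly when they reach the same state.

While only such names are handled, every red name is an address. Indeed, suppose that $w$ is promoted, and let $s$ be the first string whose state is not yet red. Then $s$ is an address, it does not come after $w$, and its longest proper prefix is a red name. So $s$ names a blue pair that cannot be merged, and $w=s$.

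RPNI handles all names of length at most $d$ before any longer one, which gives (1). Under the hypothesis of (2), no longer name appears, and the run stops only when every transition is defined. □

### 3.2. Some properties of random targets

We first show that states are distinguished by many long strings. Put $J=\lceil\log^2n\rceil$.

**Lemma 3.** *In both models, w.h.p. any two distinct states that are not twins are distinguished by at least $k^{\ell-2}/(2J)$ strings of length $\ell$, for every $\ell\le m$ with $k^{\ell-2}\ge J$.*

*Consequently, for fixed $0<\beta<\alpha$, w.h.p. $D$ separates any two strings of length at most $\beta\log n$ that reach such a pair of states.*

**Proof.** Fix $q\ne q'$ and $\ell$, and choose a uniform $J$-element set $W\subseteq\Sigma^{\ell-2}$.

A *trial* starts from distinct states $v,v'$ and a letter $a$ such that the transition $(v,a)$ is unrevealed. It follows the strings of $aW$ from $v$ and then from $v'$, and stops at its first collision. If it has no collision, the $J$ states $\delta(v,aw)$ are new and distinct. Moreover $\delta(v,aw)\ne\delta(v',aw)$, since otherwise two transitions would enter one new state. The chance that all $J$ pairs receive equal labels is then at most $2^{-J/2}$.

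Reveal the transitions leaving $q$ and $q'$, and suppose that $j$ of them are collisions.

- If $j\le1$, at least $2-j$ letters have no collision. Each leads to a pair of new states, from which we make two trials with different letters. None of these trials reveals the starting transitions of another. This gives at least $3-j$ trials.
- If $j=2$ and $q,q'$ are not twins, some letter leads to distinct states that are not both in $\{q,q'\}$. This is clear if a letter has no collision. Otherwise $k=2$, each letter has exactly one collision, and we take a letter on which the successors differ. This gives one trial.

So either the states are twins, or there are three collisions, or some trial has none. By (1), with probability $1-n^{-3+o(1)}$, the states are twins or some distinguishing string of length $\ell$ has a suffix in $W$.

If the target has fewer than $k^{\ell-2}/(2J)$ such strings, $W$ misses all their suffixes with probability at least $1/2$. The claim therefore fails for $(q,q',\ell)$ with probability at most $n^{-3+o(1)}$, and a union bound applies.

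For the consequence, take $\ell=m-\lfloor\beta\log n\rfloor$. For fixed $u\neq v$, the pairs $\{uy,vy\}$ with $|y|=\ell$ are disjoint, and each lies in $D$ with probability $p^2$. Separation fails with probability at most $\exp(-n^{\alpha-\beta-o(1)})$, and there are polynomially many pairs $u,v$. □

Next we describe the neighbourhood of the initial state. We write $u_i$ for the prefix of $u$ of length $i$. Let $B$ be the core induced by the states of depth at most $d$. A transition $(q,a)$ of $B$ is a *chord* if the address of $q$ followed by $a$ is not an address. We identify the chord with that string.

**Lemma 4.** *Let $d=\lfloor\beta\log n\rfloor$ with $0<\beta<1$. There is a constant $K$ such that, for every fixed $I$ and in both models, w.h.p.:*

1. *the states of depth at most $d+1$ include no twins, and are pairwise inequivalent;*
2. *$B$ reads at most $K$ strings into any one state;*
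3. *for all $u\in\Sigma^I$ and $z\in\Sigma^*$, there are at most $K$ indices $i\le I$ for which $B$ uses a chord when reading $u_iz$.*

**Proof.** Reveal the transitions of the states of depth at most $d+1$ in canonical order. For two given addresses to belong to twins, two transitions must enter prescribed states. A union bound gives probability $O(k^{2d}/n^2)=o(1)$. With Lemma 3, this proves (1).

Say that a chord *feeds* a string $v$ if the address of the state it enters is a prefix of $v$. Take strings $w_1,\dots,w_j,v_1,\dots,v_j$ of length at most $d+1$, with the $w_i$ distinct. The probability that each $w_i$ is a chord feeding $v_i$ is at most $(2(d+2)/n)^j$. Put
$$\theta=2(d+2)k^{d+2}/n=n^{\beta-1+o(1)}.$$

The expected number of cycles of chords, each feeding the next, is at most $\sum_{j\ge1}\theta^j=o(1)$. Fix an integer $j_0>1/(1-\beta)$. The expected number of strings fed by $j_0$ chords is at most $k^{d+2}\theta^{j_0}=o(1)$. The same bound holds for chains of $j_0$ distinct chords, each feeding the next and the last feeding a string.

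A path of $B$ from $q_0$ to a given state is determined by its sequence of chords. These form a chain that feeds the address of the state. Choosing the chain backwards gives at most $j_0^{j_0}$ paths, which proves (2).

For (3), the first chord used on $u_iz$ is a prefix of that string, of length at most $d+1$. Suppose that indices $i<i'$ have the same first chord, and write $u_{i'}=u_i\pi$. A common prefix of $z$ and $\pi z$ is a prefix of $\pi\pi\pi\cdots$, so the chord is a prefix of $u_i\pi\pi\pi\cdots$. There are $O(d)$ such strings in all, and each is a chord with probability $O(k^d/n)$. W.h.p. none is.

Thus $j_0$ indices require $j_0$ distinct chords among $O(d)$ specified strings. There are $O(k^d)$ choices of $u$ and of the first $d+1$ letters of $z$. The total probability is $O(k^d\theta^{j_0})=o(1)$. We take $K=j_0^{j_0}$. □

**Lemma 5.** *Let $0<\varepsilon<1$. W.h.p., every state of a permutation target reaches every other by a string of length less than $\lfloor(1+\varepsilon)\log n\rfloor$.*

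**Proof.** Let $\rho=\lceil(1/2+\varepsilon/3)\log n\rceil$ and $T=n^{1/2+\varepsilon/4}$. Iterating (2) with a large fixed $t$ gives $\|M^\rho|_{\mathbf 1^\perp}\|\le n^{\varepsilon/50}k^{\rho/2}$. The distribution reached from any state by $\rho$ random letters thus has squared norm at most $1/n+n^{\varepsilon/25}k^{-\rho}$.

The support of a distribution has size at least the inverse of its squared norm. Hence, for some $i\le\rho$, at least $T$ states lie at distance exactly $i$. The same holds with the transitions reversed.

Fix $q,q'$. Search breadth-first, forwards from $q$ and backwards from $q'$. Stop each search at its first layer with at least $T$ states, or at radius $\rho$ if there is none. If the searches meet, the distance is at most $2\rho$.

Otherwise, suppose that both large layers were found. For a fixed letter, the images of the first layer and the preimages of the second are unrevealed. The letter fails to join the layers with probability at most $(1-T/n)^T\le\exp(-n^{\varepsilon/2})$. So w.h.p. all distances are at most $2\rho+1$. □

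### 3.3. Below the threshold

We now show that every order stops at essentially the depth that RPNI reaches.

**Theorem 6.** *Let $\alpha<1$ and $\varepsilon>0$. In both models, w.h.p.:*

1. *Every run makes a wrong merge. Before the first one, it promotes no state of depth greater than $(\alpha+\varepsilon)\log n$, and so finds only $O(n^{\alpha+\varepsilon})$ states. In particular, no order identifies the target.*
2. *Before its first wrong merge, RPNI finds all states of depth at most $(\alpha-\varepsilon)\log n$, and it finds $\Omega(n^{\alpha-\varepsilon})$ states.*

**Proof.** Part (2) is trivial if $\alpha\le\varepsilon$. Otherwise it follows from Lemmas 2–4 with $\beta=\alpha-\varepsilon$, since the strings of length $\lfloor\beta\log n\rfloor$ reach at least $k^{\lfloor\beta\log n\rfloor}/K$ states.

For (1) we may assume that $\varepsilon<(1-\alpha)/2$. Take $d$, $B$ and $K$ from Lemma 4 with $\beta=\alpha+\varepsilon$. Choose integer constants $j_1\ge2/\varepsilon$ and $j_2$ with $p^{j_2}\le n^{-c-2}$, and put $I=4Kj_1j_2$. Fix a target satisfying Lemma 4.

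An *exit* is a string $ua$ such that $B$ reads $u$ into a state $q$ and $\delta(q,a)$ has depth $d+1$. There are $O(k^d)$ exits. For $0\le i\le I$, let $B_i$ be $B$ with a new transition from $q$, on $a$, to $r_i=\delta(q_0,u_i)$. We will prove that w.h.p., for every exit, some $B_i$ is consistent.

*Few pairs of strings can refute these merges.* By Lemma 4(2), $B$ has at most $K$ paths from $q_0$ or $r_i$ to any given state. Its paths from $q_0$ to $q$ have length at least $d$, and those from $r_i$ to $q$ have length at least $d-I$. Since $m=O(d)$, a string of $\Sigma^{\le m}$ uses the new transition $O(1)$ times. Cutting strings at these uses shows that, in each $B_i$:

- $O(1)$ strings of $\Sigma^{\le m}$ have any given position;
- $O(k^{m-d})$ of them use the new transition;
- $O(k^{m-2d})$ of them use it more than once.

Form a graph on $\Sigma^{\le m}$ by joining distinct strings that have the same position in some $B_i$, provided that one of them uses the new transition. This graph has bounded degree and $O(k^{m-d})$ edges.

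As $p^2k^{m-d}=O(n^{-\varepsilon})$, the sample spans $j_1$ disjoint edges with probability $O(n^{-2})$. The probability that some vertex has $j_2$ neighbours in $D$ is also $O(n^{-2})$. Hence w.h.p., for every exit, $D$ spans at most $2j_1j_2$ edges.

Consider also the pairs in $D$ that share a position in some $B_i$, with one string using the new transition more than once. Their expected number, over all exits, is $O(k^dp^2k^{m-2d})=o(1)$. We may assume that there are none.

*Each pair refutes few merges.* Since $B$ is consistent, any pair $x,y$ that makes $B_i$ inconsistent is an edge spanned by $D$. Whether a string uses the new transition, and where it first does so, is independent of $i$.

Suppose that only $x$ uses it, with remaining suffix $z$. Then $u_iz$ has the position of $y$ in $B$. By Lemma 4(2), this happens for at most $K$ indices.

Suppose that both use it, with remaining suffixes $z,z'$. The labels differ, so $z\ne z'$. The distinct strings $u_iz$ and $u_iz'$ have the same position in $B$, so one of them uses a chord. By Lemma 4(3), this happens for at most $2K$ indices.

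At most $4Kj_1j_2=I$ of the $I+1$ cores $B_i$ are therefore inconsistent, as claimed.

*No run leaves $B$ without a wrong merge.* Suppose that the current core is a subgraph of $B$. By Lemma 4(1), a correct merge keeps it so. The same is true of the promotion of a state of depth at most $d$.

A blue pair leading to depth $d+1$ is named by an exit, and all the corresponding $r_i$ are red. Merging it with a suitable $r_i$ gives a subgraph of a consistent $B_i$. Hence it cannot be promoted.

Finally, a completed run reads every string of $D$. But $B$ reads only $O(n^{\alpha+\varepsilon})$ strings, while w.h.p. $|D|=\Theta(n^{(c+\alpha)/2})$, which is larger. So a wrong merge occurs. □

### 3.4. Above the threshold

Exact identification cannot be expected for uniform targets when $p\to0$. With probability bounded away from zero, no transition enters the initial state and its label is never observed. For these targets we prove almost complete recovery.

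**Theorem 7.** *Let $\alpha>1$.*

1. *For a permutation target, w.h.p. every run with canonical promotion outputs the target, whatever its merging order.*
2. *For a uniform target, there is $\eta>0$ such that the following holds w.h.p. If the target has no twins, RPNI finds all but $n^{1-\eta}$ reachable states before any wrong merge, and its output misclassifies at most a fraction $n^{-\eta}$ of $\Sigma^{\le m}$.*

**Proof.** Choose $0<\varepsilon<\min(1,\alpha-1)$ and put $d=\lfloor(1+\varepsilon)\log n\rfloor$. By Lemma 3, w.h.p. Lemma 2 applies if there are no twins.

(1) By Lemmas 2 and 5, every such run builds the transition graph of $A$. By Lemma 5, each string of length $m-d$ extends to a string of $\Sigma^{\le m}$ reaching any prescribed state. A given state is thus left unlabelled with probability at most $\exp(-pk^{m-d})$. A union bound completes the proof.

(2) Let $\pi_t$ be the distribution reached from $q_0$ by $t$ random letters. Two different strings reach the same state only if their exploration has a collision. Therefore
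$$\mathbb E\|\pi_t\|^2\le k^{-t}+O(t^2/n).$$
By Markov's inequality, w.h.p. $\|\pi_t\|^2\le(\log n)^4/n$ for all $\lfloor\log n\rfloor\le t\le m$.

Let $nx_t$ be the number of states of depth at most $t$. The last bound gives $x_{\lfloor\log n\rfloor}\ge(\log n)^{-4}$.

Generate a breadth-first search from independent uniform states $X_1,X_2,\dots$, and put $\varphi(x)=1-e^{-kx}$. By the bounded differences inequality, w.h.p. the size of $\{q_0,X_1,\dots,X_{ki}\}$ is within $n^{2/3}$ of $n\varphi(i/n)$ for every $i\le n$. Hence
$$|x_{t+1}-\varphi(x_t)|\le n^{-1/3}.$$

The concave function $\varphi$ has a unique positive fixed point $\nu$, and $\varphi'(\nu)<1$. Choose $0<x_*<\nu$ with $\varphi'(x_*)<1$. On $(0,x_*]$ we have $\varphi(x)/x\ge\varphi(x_*)/x_*>1$. So the nondecreasing sequence $x_t$ passes $x_*$ by time $\log n+O(\log\log n)$.

On $[x_*,1]$, the map $\varphi$ is a contraction. Consequently, for some $\kappa>0$, we have $|x_t-\nu|\le n^{-\kappa}/2$ for all $t\ge d-1$. The set $Z$ of reachable states of depth at least $d$ has size at most $n^{1-\kappa}$.

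Now $\pi_t(Z)=0$ for $t<d$, and $\pi_t(Z)\le|Z|^{1/2}\|\pi_t\|$ in general. Thus only a fraction $n^{-\kappa/2+o(1)}$ of $\Sigma^{\le m}$ visits $Z$. By Lemma 2, RPNI builds the paths of all other strings correctly, and later steps do not alter them.

Suppose that $w_q$ of these other strings end at $q$. They are all classified correctly if one of them is sampled. The expected number left unsettled is at most $\sum_qw_q(1-p)^{w_q}\le n/p$, which is a fraction $n/N$ of $\Sigma^{\le m}$. This is polynomially small, and Markov's inequality finishes the proof. □

For permutation targets, Theorems 6 and 7 give the same exponent for RPNI, Blue-Fringe and the best possible order. Their failure below the threshold need not come from a lack of information.

**Proposition 8.** *If $(c+\alpha)/2>2$, then w.h.p. a permutation target is, up to isomorphism, the only DFA with at most $n$ states that is consistent with $D$.*

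**Proof.** Take $d=\lfloor(1+\varepsilon)\log n\rfloor$ with $\varepsilon$ small, and assume the conclusions of Lemmas 3 and 5 about the target. Let $H$ be another DFA with at most $n$ states.

If $H$ sends two inequivalent strings of length at most $d$ to one state, Lemma 3 gives at least $k^{m-d-2}/(2J)$ errors in $\Sigma^{\le m}$. Otherwise the $n$ addresses occupy all states of $H$, and their extensions by one letter force the transitions of $A$. Some label must then differ, which gives at least $k^{m-d}$ errors.

So $H$ is consistent with probability at most $\exp(-n^{(c+\alpha)/2-1-\varepsilon-o(1)})$. There are only $\exp(O(n\log n))$ choices of $H$. □

**Example 9.** The string lengths of the Abbadingo competition [2] correspond to $k=2$ and $c=2$, so the threshold is $n^{3/2}$. With $n^{1.4}$ strings, the best order and RPNI both find $n^{0.8+o(1)}$ states before their first wrong merge. For $c=5$, a permutation target is determined by $n^{2+\varepsilon}$ strings, but every order needs $n^{3-o(1)}$.

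### 3.5. Removing the promotion rule

An algorithm might try to cross the barrier by promoting some pairs that could still be merged. It could then leave the neighbourhood of $q_0$ and choose red states that form many loops. We show that, for permutation targets, every small enough set of states leaves almost all merges untested.

Let $G$ be the core induced by a set $S\ni q_0$. For $\tau=(q,a,r)\in S\times\Sigma\times S$, obtain $G_\tau^-$ by deleting the transition $(q,a)$, if present. Put $G_\tau=G_\tau^-+\tau$.

Call $\tau$ *informative* if two strings of $D$ have the same position in $G_\tau$ but not in $G_\tau^-$. A merge that is not informative is consistent. It also has no evidence in its favour, since it brings no labelled strings together.

As $S$ may depend on the sample, we use the deletion method [17].

**Lemma 10.** *Give nonnegative weights to sets of one or two strings. Let $\mu>0$ bound the expected total weight of those contained in $D$. With probability at least $1-T^{-j}$, deleting at most $2j$ strings from $D$ leaves total weight at most $T\mu$.*

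**Proof.** Sum the product of the weights over all sequences of $j$ disjoint sets contained in $D$. By independence, this sum has expectation at most $\mu^j$. If no suitable deletion exists, choosing the sets one after another shows that it exceeds $(T\mu)^j$. Apply Markov's inequality. □

**Theorem 11.** *Let $\alpha<1$ and let the target be a permutation target. There is $\gamma>0$ such that w.h.p., for every $S\ni q_0$ with $|S|\le\gamma n$, only $O(n^2/\log n)$ triples are informative.*

**Proof.** Put $\eta=(1-\alpha)/10$ and $\Lambda=n^\eta$.

*Two properties of the target.* Let $M_S$ be the restriction of $M$ to $S\times S$, and let
$$R=\sum_{i=0}^mk^{-i/2}M_S^i.$$
Take a large fixed $t$ and $\gamma=k^{-t/2}$. The matrix $M_S^t$ is bounded entrywise by the restriction of $M^t$, so (2) gives
$$\|M_S^t\|\le(t+2)k^{t/2}+k^t|S|/n\le(t+3)k^{t/2}.$$
Hence $\|R\|\le(m+1)k^t(t+3)^{m/t}\le\Lambda$ for every $S$, if $t$ is large enough.

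Also, w.h.p. any distinct $z,z'\in\Sigma^{\le m}$ satisfy
$$|\{r:\delta(r,z)=\delta(r,z')\}|\le\sqrt n.\tag{3}$$
To see this, follow both strings from $j$ independent random states in turn. Each equality requires a previously seen starting state or a new collision. The $j$th moment of the fraction of such states is thus at most $n^{-j+o(1)}$. For fixed $j>4c$, Markov's inequality and a union bound give (3). We fix a target with both properties.

*Expected counts for a fixed $S$.* Call $\tau=(q,a,r)$ *tame* if $R(r,q)\le1/2$. The entries of $R$ sum to at most $n\Lambda$, so at most $2kn\Lambda$ triples are not tame. Sums over $\tau$ below run over tame triples.

Let $f(v)$ be $p$ times the number of strings of $\Sigma^{\le m}$ with position $v$ in $G$. Define $f_\tau(v)$ in the same way for $G_\tau$, counting only strings that use $\tau$.

For $g\in\mathbb R^S$ and $|z|\le m$, put $\hat g(b,z)=pk^{(m-|z|)/2}g(b)$. Then $\|\hat g\|=\sigma\|g\|$, where
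$$\sigma^2=p^2k^m(m+1)=n^{\alpha+o(1)}.$$

Let $h=R(q_0,\cdot)$. A string $uz$ of length at most $m$ satisfies $1\le k^{(m-|z|-|u|)/2}$, so $f\le\hat h$. Cutting paths at their uses of $\tau$, and summing a geometric series in $R(r,q)$, gives likewise $f_\tau\le2h(q)\widehat{R(r,\cdot)}$. Since $\|h\|\le\Lambda$ and $\sum_qh(q)\le\sqrt n\,\Lambda$, we obtain
$$\|f\|\le\sigma\Lambda,\qquad\Big\|\sum_\tau f_\tau\Big\|\le2kn\sigma\Lambda^2,\qquad\sum_\tau\|f_\tau\|^2\le4kn\sigma^2\Lambda^4.\tag{4}$$

Say that $\tau$ *joins* two distinct strings if they have the same position in $G_\tau$ and at least one of them uses $\tau$. Every informative triple joins two strings of $D$.

*First deletion.* Weight each pair by the number of tame triples that join it. By (4), the expected weight in $D$ is at most
$$\sum_\tau\langle f_\tau,f+f_\tau\rangle\le n^{1+\alpha+4\eta+o(1)}.$$
Apply Lemma 10 with $T=n^\eta$ and $j=O(n/\log n)$ such that $T^{-j}\le4^{-n}$. W.h.p., for every $S$ there is a set $Y$ of $O(n/\log n)$ strings such that only $n^{1+\alpha+5\eta+o(1)}$ tame triples join two strings of $D\setminus Y$.

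*Second deletion.* Fix $S$ and any set $Y\subseteq\Sigma^{\le m}$ of at most that size. A given string uses $\tau$ more than once for at most $m^2$ triples. Indeed, the time of the first use determines $(q,a)$. The time of the second then determines $r$, because letters act as permutations. Discard these triples for all strings of $Y$.

Weight each string by the number of remaining tame triples that join it to a member of $Y$. Let $P$ be the set of positions of $Y$ in $G$. Let $P_\tau$ be the set of positions in $G_\tau$ of the members of $Y$ that use $\tau$. The expected weight is at most
$$\sum_\tau\sum_{v\in P}f_\tau(v)+\sum_\tau\sum_{v\in P_\tau}f_\tau(v)+\sum_\tau\sum_{v\in P_\tau}f(v),$$
with sums over the remaining triples.

We have $|P|\le n$ and $\sum_\tau|P_\tau|\le n^2m$. By (4) and the Cauchy–Schwarz inequality, the first two terms are $O(\sqrt m\,n^{3/2}\sigma\Lambda^2)$.

For the third, fix $y\in Y$ and the time at which it uses $\tau$, and let $w$ be the remaining suffix. Its position $(b,z)$ satisfies $\delta(b,z)=\delta(r,w)$. Different states $r$ therefore give different positions, and the sum over $r$ is at most $\sqrt n\,\|f\|$. The third term is at most $mn^{3/2}\sigma\Lambda$.

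There are $2^{O(n)}$ choices of $(S,Y)$. Apply Lemma 10 again, with $T=n^\eta$ and a larger $j=O(n/\log n)$. W.h.p., for every $(S,Y)$ there is a set $X$ of $O(n/\log n)$ strings such that only $n^{(3+\alpha)/2+3\eta+o(1)}$ remaining triples join a string of $D\setminus X$ to one of $Y$.

*The deleted strings.* All counts so far are $O(n^{2-\eta})$. It remains to count triples made informative by two strings of $Z=X\cup Y$. Discard the at most $|Z|m^2$ triples that some string of $Z$ uses more than once.

Suppose that $x$ uses $\tau$, with remaining suffix $z$, and that $y$ does not. Then $\delta(r,z)=\delta(q_0,y)$. So $x$, $y$ and the time of use determine $\tau$. This accounts for at most $|Z|^2m=O(n^2/\log n)$ triples.

Suppose that both use $\tau$, with remaining suffixes $z,z'$. Their positions in $G_\tau^-$ differ, so $z\ne z'$, while $\delta(r,z)=\delta(r,z')$. At most $|Z|mn^{-1/8}$ pairs $(q,a)$ are used by more than $n^{1/8}$ strings of $Z$, and these account for $O(n^{15/8})$ triples. By (3), the other pairs account for at most $kn\cdot n^{1/4}\cdot n^{1/2}$. □

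**Corollary 12.** *Under the same hypotheses, allow arbitrary promotions in Algorithm 3.1. W.h.p., every run that builds the transition graph of the target promotes $\Omega(n)$ pairs that could have been merged.*

**Proof.** Let $S$ consist of its first $\lfloor\gamma n\rfloor$ red states. Suppose that one of these arises from a pair $(q,a)$ that cannot be merged. Then $(q,a,r)$ is informative for every earlier red state $r$, because $G_{(q,a,r)}$ contains an inconsistent core. So $j$ such promotions give at least $j(j+1)/2$ informative triples. By Theorem 11, $j=O(n/\sqrt{\log n})=o(n)$. □

## 4. Conclusions

García, López and Vázquez de Parga showed that the merging order is irrelevant once the sample is characteristic. We have shown that, on random targets and random data, its effect is also limited before that point. Below $\sqrt{nk^m}$ strings, no order finds polynomially more states than RPNI before making a wrong merge. For permutation targets, the best order and every merging order with canonical promotion have the same identification exponent.

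Our estimates leave factors $n^{o(1)}$ undetermined. Such factors can matter at practical sizes, so the results are compatible with the observed advantage of Blue-Fringe.

Two questions remain open. The lower bounds concern wrong merges and exact identification, and do not determine how accurate a run can become after making wrong merges. We have also not settled recovery above the threshold for binary uniform targets that contain twins.

## References

[1] J. Oncina, P. García, Inferring regular languages in polynomial updated time, in: Pattern Recognition and Image Analysis, World Scientific, 1992, pp. 49–61.

[2] K.J. Lang, B.A. Pearlmutter, R.A. Price, Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm, in: ICGI-98, LNAI 1433 (1998) 1–12.

[3] E.M. Gold, Complexity of automaton identification from given data, Information and Control 37 (1978) 302–320.

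[4] C. de la Higuera, J. Oncina, E. Vidal, Identification of DFA: data-dependent versus data-independent algorithms, in: ICGI-96, LNAI 1147 (1996) 313–325.

[5] P. García, D. López, M. Vázquez de Parga, Polynomial characteristic sets for DFA identification, Theoretical Computer Science 448 (2012) 41–46.

[6] B.A. Trakhtenbrot, Ya.M. Barzdin, Finite Automata: Behavior and Synthesis, North-Holland, 1973.

[7] K.J. Lang, Random DFA's can be approximately learned from sparse uniform examples, in: COLT 1992, pp. 45–52.

[8] Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R.E. Schapire, L. Sellie, Efficient learning of typical finite automata from random walks, Information and Computation 138 (1997) 23–48.

[9] D. Angluin, D. Chen, Learning a random DFA from uniform strings and state information, in: ALT 2015, pp. 119–133.

[10] Y. Cheng, Polynomial-time learning of random automata from one label per word, arXiv:2611.32959, 2026.

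[11] A.A. Grusho, Limit distributions of certain characteristics of random automaton graphs, Mathematical Notes 14 (1973) 633–637.

[12] B. Bollobás, W. Fernandez de la Vega, The diameter of random regular graphs, Combinatorica 2 (1982) 125–134.

[13] L. Addario-Berry, B. Balle, G. Perarnau, Diameter and stationary distribution of random $r$-out digraphs, Electronic Journal of Combinatorics 27 (2020).

[14] F. Bassino, J. David, A. Sportiello, Asymptotic enumeration of minimal automata, in: STACS 2012, pp. 88–99.

[15] C. Bordenave, B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, Annals of Mathematics 190 (2019) 811–875.

[16] U. Haagerup, An example of a non nuclear $C^*$-algebra, which has the metric approximation property, Inventiones Mathematicae 50 (1979) 279–293.

[17] S. Janson, A. Ruciński, The deletion method for upper tail estimates, Combinatorica 24 (2004) 615–640.
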